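\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\Xd}{\mathcal{X}_{\mathrm{dec}}}
\newcommand{\md}{\mu_{\mathrm{dec}}}
\newcommand{\pa}{p_{\mathrm{aud}}}
\newcommand{\Nd}{N_{\mathrm{dec}}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{soc}}}
\newcommand{\Reg}{\mathcal{R}^{\mathrm{latent}}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of Decoupling in Contextual Social Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns from evaluators may face contexts in which most of them are biased. The \emph{Information-Theoretic Decoupling Theorem} of Ghasemi and Crowley says that such an agent suffers linear regret unless it can audit the ground truth, and that audits take time to help. We give an elementary proof. One group of evaluators reports one candidate reward and a second group reports another. The reports are the same whichever candidate is true, so the regret bound is immediate, with constant $1/2$ in place of $1/4$. One union bound then shows that telling the candidates apart takes $\Omega(1/\md)$ audits and $\Omega(1/(\pa\md))$ rounds in expectation, where $\md$ is the mass of the disputed region and $\pa$ is the audit rate. The original statement counts its $\Omega(1/\md)$ audits \emph{inside} that region. We prove this form too for noisy audits, and show that it is false for exact ones. Our construction also repairs the original, whose two instances do not have the same feedback law.
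\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning from feedback replaces a reward that is hard to specify by the scores of human or automated evaluators. These evaluators can be accurate on most inputs and biased on the few that matter. \citet{ghasemi2026trust} model this with the \emph{Contextual Social Bandit}. Their central result, Theorem~1 of that paper, shows that when honest evaluators are a minority on some region of contexts, no use of the scores alone achieves sublinear regret.

Their argument has three stages. It draws the honest set at random, appeals to a reflection symmetry of the resulting Gaussian mixtures, and bounds the value of audits through KL divergence and Pinsker's inequality. The symmetry does not hold for the instances they define (see the remark after Theorem~\ref{thm:main}).

None of these stages is needed. It is simpler to ask ``\emph{which truths fit one fixed set of reports?}'' than to match two feedback distributions. An honest fraction below one half leaves room for two disjoint groups, either of which could be the honest one. We fix what everybody says and change only which group is right.

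\textbf{Contributions.}
\begin{enumerate}
\item \textbf{An elementary proof (Section~\ref{sec:problem}).} We prove the decoupling theorem from the definitions, using linearity of expectation and a union bound. The proof covers any number of arms, any gap and any noise law, and it allows tests that stop adaptively.
\item \textbf{The range of the audit clause (Section~\ref{sec:analysis}).} We determine when $\Omega(1/\md)$ audits are needed inside the disputed region. This section explains the form of our statement and is not used in its proof.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Objective decoupling.}
The model, the theorem, the plan of comparing two instances, and the reward values on the two contested arms come from \citet{ghasemi2026trust}. We know of no other proof of the theorem. An earlier paper of the same authors \citep{ghasemi2026objective} shows linear latent regret for algorithms that have sublinear regret on the biased signal.

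\textbf{Biased proxies and verification.}
The closest related argument is that of \citet[Theorem~1, part~1]{ao2026designing}, who rule out best-arm identification from a proxy alone by giving two instances with the same proxy law and different best arms. Their example has a single proxy and no honest subgroup. \citet{rangi2021saving} study how many verified rewards a bandit algorithm needs against poisoning.

\textbf{Dishonest majorities.}
Letting corrupt sources imitate honest sources from another world is a classical idea. It underlies the limit of one half on breakdown points \citep{donoho1983notion}, and \citet{charikar2017learning} use it to motivate learning with a few verified samples. Our construction applies this idea to evaluators.

\textbf{Couplings and sequential tests.}
We bound the chance that two coupled runs ever separate. This is the coupling inequality \citep{lindvall1992lectures}, in the form that cryptographers call ``identical until bad'' \citep{bellare2006security}. Proposition~\ref{prop:gap} is a bound of the type due to \citet{wald1945sequential}. We claim none of these techniques as new, and we prove everything we use.

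\section{Problem Formulation}
\label{sec:problem}

Following \citep{ghasemi2026trust}, an instance is a tuple $\cB=\langle\mathcal{X},\mathcal{A},\mathcal{E},R^*,\Ps\rangle$:
\begin{itemize}
\item $\mathcal{X}$ is the context space, from which $x_1,x_2,\dots$ are drawn i.i.d.\ with law $\mu$.
\item $\mathcal{A}$ consists of $K\ge2$ arms, two of which we name $0$ and $1$.
\item $\mathcal{E}$ consists of $M$ evaluators.
\item $R^*:\mathcal{X}\times\mathcal{A}\to[0,1]$ is the hidden true reward.
\item $\Ps(\cdot\mid x,a)$ is the law of the vector of $M$ scores given to arm $a$ in context $x$.
\end{itemize}
In round $t$ an algorithm $\mathfrak{A}$ sees $x_t$, chooses $a_t$ and receives scores $\mathbf{y}_t\sim\Ps(\cdot\mid x_t,a_t)$. It may use its whole history and a random seed. Its latent regret is
\[
\Reg(\mathfrak{A};\cB)=\E\sum_{t=1}^T\Big(\max_a R^*(x_t,a)-R^*(x_t,a_t)\Big).
\]

\begin{definition}[Bias and honesty]
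Scores have the form $y_{t,m}=R^*(x_t,a_t)+\beta_m(x_t,a_t)+\eta_{t,m}$, with a deterministic real-valued bias $\beta_m$ and centered sub-Gaussian noise. We fix any such noise law and draw the noise afresh each round. Evaluator $m$ is \emph{honest at $x$} if $\beta_m(x,a)=0$ for every arm $a$.
\end{definition}

\begin{definition}[Audits]
\label{def:audit}
Each round is audited independently with probability $\pa>0$. An audit returns a bit $z_t\sim\mathrm{Bernoulli}(q(x_t,a_t))$, where the \emph{audit rule} computes $q(x,a)$ from $x$, $a$ and $R^*(x,\cdot)$. Audits are \emph{exact} if $q(x,a)=\I(a\text{ is optimal at }x)$, and \emph{noisy} if $q(x,a)=R^*(x,a)$. A policy or algorithm is \emph{audit-free} if it does not use them.
\end{definition}

We name both rules because the proof in \citep{ghasemi2026trust} draws on both. It defines the audit as the indicator of optimality, and then treats it as a Bernoulli variable whose mean shifts by the reward gap.

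\begin{definition}[Tests]
For $0<\delta<1/2$, a \emph{$\delta$-test} between $\cB_0$ and $\cB_1$ is an algorithm that halts at an almost surely finite stopping time $\tau$ and names the instance, erring with probability at most $\delta$ on each. We write $N$ for the number of audits it receives and $\Nd$ for the number of those with context in a given region $\Xd$.
\end{definition}

\subsection{Two Truths for One Set of Reports}

The theorem below contains Theorem~1 of \citep{ghasemi2026trust}, with $\Delta$ in the role of their $\Delta_{\min}$ and with the audit rule made explicit. There the gap is produced along with the instances; here it may be prescribed.

\begin{theorem}[Information-Theoretic Decoupling]
\label{thm:main}
Let $T$ be a horizon, let $\alpha<1/2$ be an honest fraction (so that $\alpha M$ is an integer), let $\Xd\subset\mathcal{X}$ have mass $\md>0$, and let $\Delta\in(0,1]$. There are instances $\cB_0,\cB_1$ that differ only in $R^*$ on $\Xd$, each with exactly $\alpha M$ honest evaluators on $\Xd$ and $M$ elsewhere, such that:
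\begin{enumerate}
\item[(i)] Under every audit-free policy, $(x_t,a_t,\mathbf{y}_t)_{t\le T}$ has the same law in $\cB_0$ and $\cB_1$.
\item[(ii)] On $\Xd$, arm $b$ is optimal in $\cB_b$ and every other arm has gap $\Delta$.
\item[(iii)] Every audit-free algorithm has $\max_{b}\Reg(\mathfrak{A};\cB_b)\ge\frac12\Delta\,\md\,T$.
\item[(iv)] On either instance, every $\delta$-test satisfies
\[
\pa\md\,\E[\tau]\;=\;\md\,\E[N]\;=\;\E[\Nd]\;\ge\;\frac{1-2\delta}{\kappa},
\]
where one may take $\kappa=1$ for every audit rule and $\kappa=\Delta$ for noisy audits.
\end{enumerate}
Thus a test always needs $\Omega(1/\md)$ audits and $\Omega(1/(\pa\md))$ rounds in expectation. With noisy audits and $\Delta\le\md$, it needs $\Omega(1/\md)$ audits inside $\Xd$.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Put $r=(1-\Delta)/2$ and
\[
R_b(x,a)=r+\Delta\,\I(x\in\Xd,\ a=b),\qquad b\in\{0,1\}.
\]
As $\alpha<1/2$, we can choose disjoint groups $H_0,H_1$ of $\alpha M$ evaluators each. Let $H_0$ report $R_0$, let $H_1$ report $R_1$, and let the rest report $r$, all plus noise. This defines a single kernel $\Ps$. Set $\cB_b=\langle\mathcal{X},\mathcal{A},\mathcal{E},R_b,\Ps\rangle$.

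In $\cB_b$ everyone is honest off $\Xd$. On $\Xd$ the group $H_b$ is honest and everyone else has bias $-\Delta$ at arm $b$. Claim (ii) holds by the definition of $R_b$. Claim (i) holds because an audit-free policy interacts only with $\mu$ and $\Ps$, which do not depend on $b$.

\textbf{Regret bound.}
On $\Xd$, every arm loses $\Delta$ in at least one of the two instances. By (i), the pair $(x_t,a_t)$ has the same law in both. Hence $\Reg(\mathfrak{A};\cB_0)+\Reg(\mathfrak{A};\cB_1)\ge\Delta\md T$, which gives (iii).

\textbf{Audit complexity.}
Let $q_b$ be the audit mean in $\cB_b$. Then $q_0=q_1$ off $\Xd$ and $|q_0-q_1|\le\kappa$ on $\Xd$. Run the test on both instances with the same seed, contexts, noise and audit times. Generate the audit bits as $\I(u_t\le q_b(x_t,a_t))$, from shared independent uniform variables $u_t\in[0,1]$.

Follow either run, and call an audited round $t\le\tau$ \emph{revealing} if $u_t$ falls between $q_0(x_t,a_t)$ and $q_1(x_t,a_t)$. If no round is revealing, then by induction on $t$ the two runs see the same history, so they halt together and give the same answer. But with probability at least $1-2\delta$ both answers are correct, and hence different. Since $u_t$ is independent of everything that precedes the audit bit, a union bound gives
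\[
1-2\delta\;\le\;\sum_{t\ge1}\Pr[t\text{ is revealing}]
\;\le\;\kappa\sum_{t\ge1}\Pr[t\le\tau,\ t\text{ is audited},\ x_t\in\Xd]\;=\;\kappa\,\E[\Nd].
\]
Finally, the event $\{t\le\tau\}$ is decided before round $t$, so the three conditions in the last probability are independent. Summing over $t$ gives $\E[\Nd]=\md\,\E[N]=\pa\md\,\E[\tau]$.
\end{proof}

\paragraph{Remark.}
The second group is what the original construction lacks. There the adversaries report a profile $g$ that does not depend on $b$, while the honest evaluators report $R^*_b$. The chosen $g$ equals $R_1^*$. So the mean score of the arm called $a_1$ there is $\frac{1-\Delta}{2}$ in $\cB_1$ and $\frac{1-\Delta}{2}+\alpha\Delta$ in $\cB_0$, even after averaging over the honest set. That pair therefore fails (i) whenever $\alpha>0$. In our pair, no evaluator's report depends on $b$.

\paragraph{Interpretation.}
Each instance is the other's cover story: the group that is honest in one is lying in the other. The agent may know both candidate rewards and both groups, and may see noiseless scores. It still cannot tell which group is right until an audit lands in $\Xd$.

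\begin{corollary}[Failure of aggregation]
An algorithm whose only feedback is an aggregate of the scores has latent regret at least $\frac12\Delta\md T$ on $\cB_0$ or $\cB_1$, whatever the breakdown point of the aggregate.
\end{corollary}

\begin{proof}
Such an algorithm is audit-free, so Theorem~\ref{thm:main}(iii) applies.
\end{proof}

\section{Analysis of the Audit Clause}
\label{sec:analysis}

Our bound of $\Omega(1/\md)$ audits \emph{inside} $\Xd$ uses noisy audits and a gap tied to $\md$. We now show that any proof must make both choices.

\subsection{How Few Audits Suffice}

\begin{proposition}[Limits for every pair]
\label{prop:upper}
Let $\cB_0,\cB_1$ be any instances whose sets of optimal arms are disjoint at each $x\in\Xd$, with every suboptimal arm there having gap at least $\Delta$.
\begin{enumerate}
\item[(a)] With exact audits, some test never errs and has $\Nd=1$, $\E[N]=1/\md$ and $\E[\tau]=1/(\pa\md)$.
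\item[(b)] With noisy audits, some $\delta$-test has $\Nd=\lceil4/(\delta\Delta^2)\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi_b(x)$ be an optimal arm of $\cB_b$ at $x$.

(a) Play $\pi_0(x_t)$ until the first audit in $\Xd$. That audit returns $1$ in $\cB_0$ and $0$ in $\cB_1$. The numbers of audits and of rounds are geometric with the stated means.

(b) Play $\pi_0(x_t)$ or $\pi_1(x_t)$ according to a fair coin. At each audit in $\Xd$, record $z_t$ in the first case and $-z_t$ in the second. The records are i.i.d.\ in $[-1,1]$, with mean at least $\Delta/2$ in $\cB_0$ and at most $-\Delta/2$ in $\cB_1$. By Chebyshev's inequality, the sign of the sum of $n$ records fails to identify the instance with probability at most $4/(n\Delta^2)$.
\end{proof}

\subsection{Dependence on the Gap}

The original proof also asserts that $\Omega(1/\Delta^2)$ informative audits are needed, although the original theorem does not state this. For noisy audits it holds for our pair.

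\begin{proposition}[The cost of a small gap]
\label{prop:gap}
For the instances of Theorem~\ref{thm:main} with noisy audits, every $\delta$-test has $\E[\Nd]\ge(1-2\delta)^2/\Delta^2$ on at least one instance.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main}(iv) covers $\Delta=1$, so let $\Delta<1$. Draw $b$ uniformly and put $\theta=(-1)^b$. Let $w_t$ be the posterior mean of $\theta$ after round $\min(t,\tau)$. This is a bounded martingale with $w_0=0$.

Only an audit of arm $0$ or $1$ in $\Xd$ can move it, as all other observations have the same conditional law in both instances. At such an audit, put $s=1$ if $(a_t,z_t)\in\{(0,1),(1,0)\}$ and $s=-1$ otherwise, so that $\Pr[s\mid\theta]=(1+s\theta\Delta)/2$. If the current posterior mean is $w$, then $s$ has probability $(1+sw\Delta)/2$, and Bayes' rule moves $w$ to $(w+s\Delta)/(1+sw\Delta)$. The expected squared increment is
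\[
\sum_{s=\pm1}\frac{1+sw\Delta}{2}\left(\frac{\Delta(1-w^2)}{1+sw\Delta}\right)^2
=\frac{\Delta^2(1-w^2)^2}{1-w^2\Delta^2}\le\Delta^2 .
\]
Orthogonality of increments and bounded convergence give $\E[w_\tau^2]\le\Delta^2\,\E[\Nd]$. If $\hat b$ is the test's answer, then
\[
1-2\delta\le\E\big[(-1)^{\hat b}\theta\big]=\E\big[(-1)^{\hat b}w_\tau\big]\le\E[w_\tau^2]^{1/2}\le\Delta\,\E[\Nd]^{1/2}.
\]
Here $\E[\Nd]$ is an average over the two instances, so one of them meets the bound.
\end{proof}

\paragraph{Tightness.}
With exact audits, no pair of instances with disjoint optimal arms on $\Xd$ requires $\Omega(1/\md)$ audits inside $\Xd$ as $\md\to0$, because one suffices. The clause must then count all audits, and in that form Theorem~\ref{thm:main}(iv) is sharp up to the factor $1-2\delta$. With noisy audits and fixed $\delta$, the hardest pair with gap $\Delta$ needs $\Theta(1/\Delta^2)$ audits inside $\Xd$. The clause then holds as originally worded precisely when $\Delta=O(\sqrt{\md})$.

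\subsection{Limitations}

Like the original construction, ours has biases that jump at the boundary of $\Xd$. This is forced: when two instances share $\Ps$, their biases differ by $R_1^*-R_0^*$, which vanishes off $\Xd$ and has size at least $\Delta$ at some arm on $\Xd$. We therefore read the word ``continuous'' in Definition~1 of \citep{ghasemi2026trust} as ``real-valued''. Our notion of honesty is zero bias, as in their proof. It selects the same evaluators as their trust function whenever $\Delta$ exceeds their tolerance $\epsilon_{\mathrm{tol}}$.

We do not reprove the separate regret upper bound for CESA-LinUCB \citep[Theorem~4]{ghasemi2026trust}. As printed it needs a further hypothesis, since its assumptions allow every evaluator to be untrustworthy. Take the single context $x=1$, two arms and rewards $R_b(x,a)=\I(a=b)$. Let every score equal a constant so large that the algorithm's check $y\approx z$ always fails. Every trust label is then $0$, which is correct, and Assumptions~1--3 of that paper hold. The algorithm uses audits only through these labels, so it acts identically for $b=0$ and $b=1$, and its two realized regrets sum to $T$. One of them is at least $T/2$ with probability at least $1/2$. For large $T$ this contradicts the stated high-probability bound whenever $\epsilon_{\mathrm{tol}}<1/2$.

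\section{Conclusion}

The decoupling theorem follows from one observation: when fewer than half of the evaluators are honest, one set of reports fits two different truths. Adding the two regrets gives the linear lower bound, and counting the rounds in which an audit could separate the two truths gives the audit bound.

\begin{thebibliography}{9}

\bibitem[Ghasemi and Crowley(2026a)]{ghasemi2026trust}
Majid Ghasemi and Mark Crowley.
Learning when to trust in contextual social bandits.
arXiv:2603.13356, 2026.

\bibitem[Ghasemi and Crowley(2026b)]{ghasemi2026objective}
Majid Ghasemi and Mark Crowley.
Objective decoupling in social reinforcement learning: Recovering ground truth from sycophantic majorities.
arXiv:2602.08092, 2026.

\bibitem[Ao et~al.(2026)]{ao2026designing}
Ruicheng Ao, Hongyu Chen, Siyang Gao, Hanwei Li, and David Simchi-Levi.
Designing service systems from textual evidence.
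arXiv:2601.21471, version of November 2026.

\bibitem[Rangi et~al.(2021)]{rangi2021saving}
Anshuka Rangi, Long Tran-Thanh, Haifeng Xu, and Massimo Franceschetti.
Saving stochastic bandits from poisoning attacks via limited data verification.
arXiv:2102.07711, 2021.

\bibitem[Donoho and Huber(1983)]{donoho1983notion}
David~L. Donoho and Peter~J. Huber.
The notion of breakdown point.
In \emph{A Festschrift for Erich L. Lehmann}, pages 157--184. Wadsworth, 1983.

\bibitem[Charikar et~al.(2017)]{charikar2017learning}
Moses Charikar, Jacob Steinhardt, and Gregory Valiant.
Learning from untrusted data.
In \emph{STOC}, 2017. arXiv:1611.02315.

\bibitem[Lindvall(1992)]{lindvall1992lectures}
Torgny Lindvall.
\emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem[Bellare and Rogaway(2006)]{bellare2006security}
Mihir Bellare and Phillip Rogaway.
The security of triple encryption and a framework for code-based game-playing proofs.
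In \emph{EUROCRYPT}, 2006.

\bibitem[Wald(1945)]{wald1945sequential}
Abraham Wald.
Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\end{thebibliography}

\end{document}
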